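\documentclass[11pt]{article}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{amssymb, amsmath}
\usepackage[text={6.5in,9.0in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm\par}

\begin{document}

\title{A Short Analysis of Window-Based Greedy Contention Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study windows of $M$ threads, each running $N$ unit-time transactions in synchronous steps, whose conflicts form a fixed graph of maximum degree at most $C$.
Sharma, Estrade, and Busch showed that their algorithm {\sf Offline-Greedy}, which is given $C$ and the conflict graph, finishes in time $O(C+N\log(MN))$ with probability at least $1-1/(MN)$.
We prove this theorem, for the same algorithm, with a single union bound.
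The proof takes two paragraphs, uses no lemma or Chernoff bound, and lowers the failure probability to $(MN)^{-8}$.
A short addition gives their bound of $O(C\log(MN)+N\log^2(MN))$ for {\sf Online-Greedy}.
The same count also shows that a simpler contention manager, based on fixed random ranks, finishes in time $O(C+N\log(MN))$ with high probability, knowing neither $C$ nor the conflict graph.
\end{abstract}

\centerline{{\bf Keywords}: transactional memory, contention managers, random delays, union bound.}

\section{Introduction}

Transactional memory lets the threads of a multi-core program run blocks of code speculatively.
When two of these transactions conflict, a contention manager decides which one must start over.
The decisions add up, because a delayed transaction holds back everything after it in its thread.
If a thread has $N$ transactions and each has $C$ potential rivals, the obvious bound on its running time is of order $CN$.

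Sharma, Estrade, and Busch \cite{SEB10} showed that randomization nearly turns this product into a sum.
Their main result \cite[Theorem 4.4]{SEB10} concerns $M$ synchronous threads with $N$ unit-time transactions each and a fixed conflict graph of maximum degree $C$.
It states that {\sf Offline-Greedy} has makespan $O(C+N\log(MN))$ with probability at least $1-1/(MN)$.
The algorithm shifts each thread by a random delay, and so assigns each transaction a time frame in which it gains high priority.

Their proof studies the number of rivals that a transaction meets in its frame.
Rivals from one thread depend on the same delay, so the proof groups them by thread.
It then sorts the threads into three classes, bounds each class separately, and applies a Chernoff bound to one of them.

\paragraph{Contributions:}
We show that all of these steps can be dropped.
With frames of length $\Phi$, the first transaction to miss its frame shares that frame with $\Phi$ of its rivals.
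A union bound over such sets of transactions proves the theorem.
The dependence within a thread costs nothing, because a set containing two transactions of one thread never lies in a single frame.
In the model of \cite{SEB10} we obtain the following.
\begin{itemize}
\item The main theorem for {\sf Offline-Greedy}, with the original parameters and failure probability $(MN)^{-8}$, together with its two corollaries (Theorem \ref{theorem:offline}).
\item The theorem for {\sf Online-Greedy} \cite[Theorem 5.3]{SEB10}, also without a Chernoff bound, with failure probability $2(MN)^{-8}$ (Theorem \ref{theorem:online}).
\item Makespan $O(C+N\log(MN))$, with failure probability $(MN)^{-8}$, for a different online algorithm that knows only $N$ (Corollary \ref{corollary:rank}). This is a logarithmic factor below the online and adaptive bounds of \cite{SEB10}.
\end{itemize}
The first item is the purpose of the paper, and it does not depend on the other two.
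The counting tools are classical and are credited below.
We do not revisit the {\sf Adaptive-Greedy} algorithm or the window decomposition of \cite{SEB10}.

\paragraph{Outline of Paper:}
Section \ref{section:related} reviews earlier work and Section \ref{section:model} fixes the model.
Section \ref{section:offline} proves the main theorem.
Sections \ref{section:online} and \ref{section:rank} treat the two online algorithms, and Section \ref{section:conclusion} closes with a question.

\section{Related Work}
\label{section:related}

Guerraoui {\it et al.}~\cite{GHP05} and Attiya {\it et al.}~\cite{AEST06} bounded the competitive ratio of contention managers in terms of the number of shared objects.
Schneider and Wattenhofer \cite{SW09} used the degree of the conflict graph instead.
Their algorithm {\sf RandomizedRounds}, which draws a new priority after each abort, is a subroutine of {\sf Online-Greedy}.
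The window model and the algorithms of Sections \ref{section:offline} and \ref{section:online} are due to Sharma {\it et al.}~\cite{SEB10}.
So is the observation that a blocked high priority transaction sees a rival commit in each step of the offline algorithm.
Sharma and Busch \cite{SB12} later published an extended study with experiments.
Our comparisons refer to the proofs in \cite{SEB10}, the simplest earlier ones known to us; we have not examined those in \cite{SB12}.

Random initial delays with frames of logarithmic length come from the packet routing algorithm of Leighton, Maggs, and Rao \cite{LMR94}, on which \cite{SEB10} builds.
Bounding an overload by an expression $\binom{C}{k}p^k$ is standard in that area.
More generally, counting subsets is a known way to obtain tail bounds without full independence \cite{SSS95,IK10,LL14}.
We use only its most basic case, the union bound.
A packet on an edge-simple path meets a given edge at most once, whereas a thread may hold many rivals of a given transaction.
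Our point is that this difference needs no separate treatment when one counts sets of transactions.

The algorithm of Section \ref{section:rank} adapts the growing-rank protocol of Meyer auf der Heide and V\"ocking \cite{MV99}, which routes packets along shortest paths.
Selecting local extrema of fixed random numbers, and bounding the resulting dependencies by counting monotone paths, are ideas found in the work of Jones and Plassmann \cite{JP93} and Nguyen and Onak \cite{NO08}.
None of the results cited here is assumed in our proofs.

\section{Execution Window Model}
\label{section:model}

An $M\times N$ {\em window} has threads $P_1,\ldots,P_M$, where $P_i$ must commit the transactions $T_{i1},\ldots,T_{iN}$ in this order.
We write $n=MN$.
Time proceeds in synchronous steps $t=0,1,2,\ldots$, and one attempt at a transaction takes one step.
In each step, the first uncommitted transaction of every unfinished thread is {\em active}.
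An active transaction either commits, or aborts and is tried again in the next step.
The {\em makespan} is the number of steps until all transactions have committed.
The {\em competitive ratio} is the makespan divided by the least possible makespan, which is at least $N$.

\paragraph{Conflict Graph:}
Two transactions are {\em neighbors} in the conflict graph $G$ if they access a common object and at least one of them writes it.
Neighbors cannot commit in the same step.
As in \cite{SEB10}, the graph is part of the input and does not depend on the random choices of the algorithm.
Its maximum degree is at most $C$.
We assume $M\ge 2$ and $C\ge 1$, since otherwise no conflict ever occurs.

\section{Offline Algorithm}
\label{section:offline}

Algorithm \ref{algorithm:offline} restates {\sf Offline-Greedy}.
Its parameters are those of \cite{SEB10}, rounded up to integers:
\[
\alpha=\lceil C/\ln n\rceil,\qquad \Phi=\lceil 1+(e^2+2)\ln n\rceil .
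\]
Thus $9\ln n\le\Phi\le 13\ln n$, and $\Phi\ge e^2C/\alpha$.
{\em Frame} $f$ consists of the steps $f\Phi,\ldots,(f+1)\Phi-1$.
We call a transaction {\em late} if it has not committed by the end of the frame assigned to it.

\begin{algorithm}[ht]
\small
Each thread $P_i$ independently draws a uniform delay $R_i\in\{0,\ldots,\alpha-1\}$\;
Transaction $T_{ij}$ is assigned frame $F_{ij}=R_i+j-1$; its priority is low before that frame and high from then on\;
\ForEach{step $t=0,1,2,\ldots$}{
Choose any maximal independent set $I_H$ of the active high priority transactions\;
Extend $I_H$ to a maximal independent set of all active transactions, and commit this set\;
}
\caption{{\sf Offline-Greedy} \cite{SEB10}}
\label{algorithm:offline}
\end{algorithm}

\subsection{Analysis of Offline Algorithm}

\begin{theorem}[makespan of {\sf Offline-Greedy}]
\label{theorem:offline}
With probability at least $1-(MN)^{-8}$, {\sf Offline-Greedy} commits every $T_{ij}$ by time $13(C+j\ln(MN))$.
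In particular, its makespan is then $O(C+N\log(MN))$.
\end{theorem}

\begin{proof}
Suppose that some transaction is late, and let $T$ be a late transaction whose frame $F$ is earliest.
All transactions of earlier frames commit before $F$ begins.
So throughout $F$, the transaction $T$ is active, and every active high priority transaction has frame $F$.
In each of these $\Phi$ steps $T\notin I_H$, so by maximality a neighbor of $T$ lies in $I_H$ and commits.
No transaction commits twice.
Hence {\em $T$ shares its frame with $\Phi$ of its neighbors}.

For any $k+1$ distinct transactions fixed in advance,
\begin{equation}
\label{equation:share}
{\bf Pr}(\mbox{they all have the same frame})\le\alpha^{-k}.
\end{equation}
Indeed, they must belong to different threads, and the delay of one of these threads dictates the other $k$ delays.
There are at most $n\binom{C}{\Phi}$ ways to choose a transaction and $\Phi$ of its neighbors.
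The probability that some such choice shares a frame is therefore at most
\begin{equation}
\label{equation:count}
n\binom{C}{\Phi}\alpha^{-\Phi}\le n\left(\frac{eC}{\alpha\Phi}\right)^{\Phi}\le ne^{-\Phi}\le n^{-8},
\end{equation}
where we used $\Phi!\ge(\Phi/e)^\Phi$.
Outside this event nothing is late, and $T_{ij}$ commits by time $(R_i+j)\Phi\le(C/\ln n+j)\cdot13\ln n$.
\end{proof}

Both corollaries in \cite[Section 4]{SEB10} can be read off the theorem.

\begin{corollary}[competitive ratio and response time of {\sf Offline-Greedy}]
With probability at least $1-(MN)^{-8}$, every $T_{ij}$ commits within $O(C+j\log(MN))$ steps of its first attempt, and, if $C\le N\ln(MN)$, the competitive ratio is $O(\log(MN))$.
\end{corollary}

\paragraph{Remarks:}
The proof also avoids two repairable gaps in the original argument.
First, \cite[Lemma 4.1]{SEB10} disregards high priority transactions left over from earlier frames.
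Choosing the earliest late transaction ensures that there are none.
Second, the Chernoff step in \cite[Lemma 4.3]{SEB10}, as written, needs a lower bound on a mean for which only an upper bound is shown.
No mean is estimated here.

The direction of rounding is immaterial.
If both parameters are rounded down, keeping $\alpha\ge1$, then $C/\alpha\le2\ln n$ and $\Phi\ge9\ln n$.
The bound in (\ref{equation:count}) becomes $n(2e/9)^\Phi\le n^{-3}$, which still gives the theorem and corollaries as stated in \cite{SEB10}.

\section{Online Algorithm}
\label{section:online}

{\sf Online-Greedy} \cite{SEB10} uses the same delays and frame numbers, with frames of length $\Phi'=\lceil16e\Phi\ln n\rceil$.
It resolves conflicts without computing independent sets.
On each attempt, a high priority transaction draws a fresh uniform number from $\{1,\ldots,M\}$.
It defeats every low priority transaction, and it commits if its number is strictly smaller than those of all its active high priority neighbors.
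A loser waits for the winner's attempt to end, which in the unit-time model happens in the same step.

\subsection{Analysis of Online Algorithm}

\begin{theorem}[makespan of {\sf Online-Greedy}]
\label{theorem:online}
With probability at least $1-2(MN)^{-8}$, {\sf Online-Greedy} commits every $T_{ij}$ by time $O(C\log(MN)+j\log^2(MN))$.
In particular, its makespan is then $O(C\log(MN)+N\log^2(MN))$.
\end{theorem}

\begin{proof}
Fix delays for which no transaction shares its frame with $\Phi$ of its neighbors.
By (\ref{equation:count}), this excludes an event of probability at most $n^{-8}$.
Consider a transaction $T$ with frame $F$, and condition on any execution up to the start of $F$ in which no transaction of an earlier frame is late.
In each step of $F$ until it commits, $T$ is active, and its active high priority neighbors all have frame $F$.
Their number $d$ thus satisfies $d+1\le\min(\Phi,M)$.
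Given the past, $T$ draws the strictly smallest number with probability
\[
\frac1M\sum_{y=0}^{M-1}\left(\frac yM\right)^{d}\ \ge\ \int_0^{1-1/M}x^d\,dx\ =\ \frac{(1-1/M)^{d+1}}{d+1}\ \ge\ \frac1{4\Phi},
\]
since $(1-1/M)^M\ge1/4$ for $M\ge2$ (here $0^0=1$).
So $T$ is late with conditional probability at most $e^{-\Phi'/(4\Phi)}\le n^{-4e}\le n^{-10}$.

Summing over the $n$ candidates for a late transaction of earliest frame, the total failure probability is at most $n^{-8}+n^{-9}$.
If nothing is late, then $T_{ij}$ commits by time $(C/\ln n+j)\Phi'=O(C\log n+j\log^2n)$.
\end{proof}

\section{Rank-Based Algorithm}
\label{section:rank}

The bound (\ref{equation:count}) works because a set of $\Phi$ neighbors is unordered, which saves a factor of $\Phi!$.
The same saving is available for a path whose random ranks must decrease.
This suggests Algorithm \ref{algorithm:rank}, which has no priority modes and never reads a clock.
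Its only operation is to compare two ranks when a conflict occurs.
In this section $\alpha$ is any positive integer.
We still call $F(T_{ij})=R_i+j-1$ the frame of $T_{ij}$, although it is now only a label.

\begin{algorithm}[ht]
\small
Each thread $P_i$ draws $R_i\in\{0,\ldots,\alpha-1\}$ and $U_i\in[0,1)$, all uniformly and independently\;
Transaction $T_{ij}$ has rank $F(T_{ij})+U_i$\;
\ForEach{step}{
An active transaction commits if its rank is below that of every active neighbor, and aborts otherwise\;
}
\caption{{\sf Rank-Greedy} with parameter $\alpha$}
\label{algorithm:rank}
\end{algorithm}

\subsection{Analysis of Rank-Based Algorithm}

\begin{theorem}[makespan of {\sf Rank-Greedy}]
\label{theorem:rank}
Let $K=\lceil\max(e^2C/\alpha,\,9\ln(MN))\rceil$.
With probability at least $1-(MN)^{-8}$, {\sf Rank-Greedy} commits every $T_{ij}$ by time $(\alpha-1+j)K$.
\end{theorem}

\begin{proof}
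The ranks are distinct with probability one.
Call a path in $G$ {\em descending} if its transactions share a frame and their ranks decrease along it.
There are at most $nC^K$ paths with $K$ edges.
By (\ref{equation:share}), a given one lies in a single frame with probability at most $\alpha^{-K}$.
Its threads are then distinct, so their numbers $U_i$ decrease with conditional probability $1/(K+1)!$.
Hence a descending path with $K$ edges exists with probability at most
\[
\frac{nC^K}{\alpha^K K!}\le n\left(\frac{eC}{\alpha K}\right)^K\le ne^{-K}\le n^{-8}.
\]

Suppose there is none.
Let $h(T)\le K-1$ be the largest number of edges in a descending path starting at $T$, and put $D(T)=K\cdot F(T)+h(T)$.
Let $S$ be an earlier transaction in the thread of $T$, or a neighbor of $T$ with smaller rank.
Then $D(S)<D(T)$.
This is clear if $F(S)<F(T)$.
Otherwise $S$ is a neighbor in the same frame, and prepending $T$ to a longest descending path from $S$ gives $h(S)<h(T)$.

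It follows by induction on $D(T)$ that $T$ commits in step $D(T)$ at the latest.
Indeed, every such $S$ has committed before that step, so $T$, if still uncommitted, is active and wins all its conflicts.
Finally, $D(T_{ij})+1\le(R_i+j)K\le(\alpha-1+j)K$.
\end{proof}

\begin{corollary}[unknown contention]
\label{corollary:rank}
With $\alpha=N$, {\sf Rank-Greedy} uses no knowledge of $C$ or of the conflict graph.
With probability at least $1-(MN)^{-8}$, its makespan is at most $2NK\le15C+21N\ln(MN)$.
\end{corollary}

If $C$ is known, the choice $\alpha=\lceil C/\ln n\rceil$ gives $K\le\Phi$.
{\sf Rank-Greedy} then also meets the individual deadlines of Theorem \ref{theorem:offline}, with the same probability.

\section{Conclusions}
\label{section:conclusion}

The makespan theorem for {\sf Offline-Greedy} follows from one observation and one count.
The first missed frame exhibits a transaction with $\Phi$ neighbors in that frame, and random delays are unlikely to create any such set.
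Counting paths in the same way gives the same bound for an online algorithm that does not know $C$.
All of this is for synchronous unit-time transactions and a fixed conflict graph.
Both counts allow a logarithmic number of steps for every frame, and we leave open whether an online contention manager can achieve $O(C+N+\log(MN))$ in this model.

\end{document}
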